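# Penalized BH Methods for Two-Sided Gaussian Mean Testing with Known or Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized shifted Benjamini–Hochberg (BH) methods of Ghosh and Sarkar control the false discovery rate (FDR) for $d$ two-sided Gaussian tests when the correlation matrix is known. We remove this assumption and enlarge the critical values at all but the first ranks. Our method multiplies each ordinary $t$-test $p$-value by an explicit function of a sample multiple correlation and then applies BH. It controls the FDR in finite samples for every positive definite covariance matrix, with variances and correlations all unknown, provided there are at least $d$ error degrees of freedom. Fewer suffice if the precision matrix is sparse, even when its support is unknown. The multiplier is $O(\sqrt{\log d})$ when the multiple correlations stay away from one, whereas the shifted $z$-tests lose a power of the number of rejections. No data are held out and no part of the level is spent on estimating the covariance.

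## 1 Introduction

Many studies measure a large number of correlated responses on the same subjects and ask which of the means differ from zero. The usual analysis computes a two-sided $t$-test for each response and applies the step-up method of Benjamini and Hochberg (1995). Its purpose is to control the FDR, the expected fraction of rejections that are false.

The BH method is valid under independence and under positive regression dependence. Under arbitrary dependence it is valid after its level is divided by $h_d=\sum_{k\le d}1/k$, which gives the BY method (Benjamini and Yekutieli, 2001). Correlated two-sided Gaussian tests do need some correction. Dobriban (2026) found a counterexample to control at the nominal level $\alpha$, and Lei (2026) showed that the FDR can be of order $\alpha\sqrt{\log(1/\alpha)}$.

One line of research bounds the worst case. Wei (2026) proved that the FDR of BH for two-sided $z$-tests is at most $e\alpha\log(1/\alpha)$ when $\alpha<1/e$, and he also obtained a uniform bound for studentized tests. Shang and Guo (2026) treat decaying correlations. Worst-case calibration is costly: for a target of 0.05, the $z$-test bound requires dividing the level by about 16, however weak the dependence is.

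A second line uses the correlation matrix. Fithian and Lei (2022) calibrate each threshold numerically. Sarkar and Zhang (2025) shift the $p$-values, and Ghosh and Sarkar (2025, Theorem 2) prove FDR control for a class of generalized shifted BH (GSBH) methods. For testing means, these methods need the correlations to be known. Ghosh and Sarkar (2026) allow a Wishart estimate with at least $d$ degrees of freedom. Their procedure uses $z$-test $p$-values, and hence known marginal variances, and it gives up part of the level to simultaneous confidence bounds.

This paper proposes a penalized BH (PBH) method and improves the GSBH theorem in two ways.

- PBH controls the FDR in finite samples when neither the variances nor the correlations are known (Theorem 2). Its estimated penalty is consistent even when $d$ is close to the degrees of freedom or, under sparsity, far above them (Theorem 3).
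- For $z$-tests with multiple correlations bounded away from zero and one, the $k$th critical value of every GSBH method is at most $\alpha k^{c}/d$ for some $c<1$ (Proposition 1). That of PBH is at least of order $\alpha k/(d\sqrt{\log d})$.

Some ingredients come from earlier work. PBH is a weighted BH method in the sense of Genovese et al. (2006). Lei (2026) and Wei (2026) bound the FDR in factor models by a conditional likelihood-ratio envelope. In particular, inequality (3.6) of Wei (2026), proved there on the way to a Simes bound, is the estimate we need for $z$-tests. That case of our theorem follows directly from his inequality, and we do not claim it as new. Our contribution is the two $t$-test settings, chiefly the one in which the penalty is random and dependent on the $p$-value it multiplies.

The next section gives an FDR bound that allows such penalties.

## 2 Methodological Foundation

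Let $H_1,\dots,H_d$, $d\ge2$, be null hypotheses, and let $I_0$ index the true ones. Given nonnegative statistics $\tilde P_i$, the BH method at level $\alpha\in(0,1)$ finds the largest $R$ such that at least $R$ of them are at most $R\alpha/d$, and rejects those hypotheses. We use the following standard identity; see, for example, Sarkar (2008).

**Lemma 1.** *Let $K_i\in\{1,\dots,d\}$ be the number of rejections when $\tilde P_i$ is replaced by zero. Then $K_i$ is a nonincreasing function of $(\tilde P_j)_{j\ne i}$, and*
$$\mathrm{FDR}=\sum_{i\in I_0}E\left[\frac{\mathbb 1(\tilde P_i\le \alpha K_i/d)}{K_i}\right].$$

We apply BH to
$$\tilde P_i=A_i\max(P_i,a),\tag{1}$$
where $P_i$ is a $p$-value, $a\in(0,\alpha]$ is a fixed floor, and $A_i\ge1$ is a penalty that may depend on the data.

**Condition 1.** For each $i\in I_0$ there is a random vector $D_i$ such that $A_i$ is a function of $D_i$, and $K_i$ is a function of $(P_i,D_i)$ that is nonincreasing in $P_i$.

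**Theorem 1.** *Under Condition 1, the $i$th term in Lemma 1 is at most $\alpha M_i/d$, where*
$$M_i=E\left[\frac1{A_i}\sup_{a\le u\le\alpha}\frac{\Pr(P_i\le u\mid D_i)}{u}\right].$$

*Proof.* Put $U=\max\{a,\alpha K_i/(dA_i)\}\in[a,\alpha]$. If $\tilde P_i\le\alpha K_i/d$, then $U=\alpha K_i/(dA_i)$ and $P_i\le U$. The term is therefore at most $(\alpha/d)E[\mathbb 1(P_i\le U)/(A_iU)]$.

We now use an argument of Blanchard and Roquain (2008). For fixed $D_i$, $U=U(p)$ is nonincreasing in the value $p$ of $P_i$. Let $u^*=\sup\{p:p\le U(p)\}\in[a,\alpha]$. If $p\le U(p)$ and $p'\le U(p')$, then $p'\le U(p)$, whichever of $p,p'$ is larger. Thus $p\le U(p)$ implies $p\le u^*\le U(p)$, and
$$\mathbb 1(P_i\le U)/U\le \mathbb 1(P_i\le u^*)/u^*.$$
Both $u^*$ and $A_i$ are functions of $D_i$, so conditioning on $D_i$ finishes the proof. ∎

**Remark 1.** Take $A_i=1$, $a=\alpha/d$ and $D_i=(P_j)_{j\neq i}$. The positive left-tail dependence condition of Ghosh and Sarkar (2025, Condition 1a) places the supremum at $u=a$, and we recover their bound $\sum_{i\in I_0}\Pr(P_i\le\alpha/d)$. They shift the $p$-values to make this happen. We bound the supremum wherever it occurs.

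The next lemma does so by the quantile coupling that also underlies Wei's inequality. Write $x_+=\max(x,0)$.

**Lemma 2.** *Suppose that $P_i$ is uniform and is a strictly decreasing continuous function of a statistic $\theta$, with inverse $\theta(u)$. Suppose that, given $\theta$, $D_i$ has a positive density $f_\theta$ with respect to a fixed measure, continuously differentiable in $\theta$. Let $E_\theta$ denote expectation under $f_\theta$. Then, with $\theta_0=\theta(v\alpha)$ and $\theta_1=\theta(va)$,*
$$M_i\le\sup_{0<v<1}\left\{E_{\theta_0}\frac1{A_i}+\int_{\theta_0}^{\theta_1}E_\theta\frac{(\partial_\theta\log f_\theta)_+}{A_i}\,d\theta\right\}.\tag{2}$$

*Proof.* If $f$ is the marginal density of $D_i$, then
$$f(D_i)\,\frac{\Pr(P_i\le u\mid D_i)}{u}=\int_0^1f_{\theta(vu)}(D_i)\,dv.$$
For $u\in[a,\alpha]$ we have $\theta(vu)\in[\theta_0,\theta_1]$. So the integrand is at most $f_{\theta_0}+\int_{\theta_0}^{\theta_1}(\partial_\theta f_\theta)_+\,d\theta$, which is free of $u$. Divide by $A_i$ and integrate over $D_i$. ∎

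## 3 Two-Sided Testing of Gaussian Means

Let $X$ be a $d$-dimensional Gaussian vector with mean $\mu$, and let $\Sigma=(\sigma_{ij})$ be positive definite. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ in three settings. The first two are those of Ghosh and Sarkar (2025).

**Setting 1 (Known covariance).** $X\sim N_d(\mu,\Sigma)$ with $\Sigma$ known, and $T_i=X_i/\sqrt{\sigma_{ii}}$.

**Setting 2 (Unknown scale).** $X\sim N_d(\mu,\eta^2\Sigma)$ with $\Sigma$ known. We observe an independent $V\sim\eta^2\chi^2_\nu$, and $T_i=X_i/\sqrt{\sigma_{ii}V/\nu}$.

**Setting 3 (Unknown covariance).** $X\sim N_d(\mu,\Sigma)$ with $\Sigma$ unknown. We observe $W=Y'Y$, where the $\nu$ rows of $Y$ are independent $N_d(0,\Sigma)$ vectors, independent of $X$. Here $T_i=X_i/\sqrt{W_{ii}/\nu}$. We are given an integer $m$, $1\le m<\min(d,\nu)$, such that each row of $\Sigma^{-1}$ has at most $m$ nonzero off-diagonal entries, in unknown positions. *When $\nu\ge d$, the choice $m=d-1$ places no restriction on $\Sigma$.*

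In each setting, $P_i$ is the usual two-sided $p$-value of $T_i$, and $t(u)$ is the value of $|T_i|$ at which $P_i=u$. Let $R_i^2$ be the squared multiple correlation of $X_i$ with the other coordinates, and put
$$\tau_i=1-R_i^2,\qquad \kappa_i=\{R_i^2/(1-R_i^2)\}^{1/2}.$$
We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Define
$$L=\phi(0)\{\ell(a)-\ell(\alpha)\},\qquad
\ell(u)=\begin{cases}t(u),&\text{Setting 1},\\[2pt] \sqrt{\nu+1}\;t(u)/\sqrt{\nu+t(u)^2},&\text{Setting 2},\\[2pt] \sqrt\nu\,\operatorname{arsinh}\{t(u)/\sqrt\nu\},&\text{Setting 3}.\end{cases}$$
The following lemma is proved in Appendix A.

**Lemma 3.** *(i) For $0<v\le1$, $\phi(0)\{\ell(va)-\ell(v\alpha)\}\le L$.*

*(ii) Let $\Lambda=\log(\alpha/a)$. In Settings 1, 2 and 3 respectively, $L$ is at most*
$$\sqrt{\frac\Lambda\pi},\qquad \min\left\{\sqrt{\frac{(\nu+1)\Lambda}{\nu\pi}},\sqrt{\frac{\nu+1}{2\pi}}\right\},\qquad \sqrt{\frac\Lambda\pi}+\frac{\Lambda}{\sqrt{2\pi\nu}}.$$

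In Setting 3 we must estimate $\kappa_i$. Put $n=\nu-m$. For a set $N$ of $m$ indices other than $i$, let $\hat R^2_{i,N}=W_{iN}W_{NN}^{-1}W_{Ni}/W_{ii}$, and define
$$F_{i,N}=\frac{n\hat R_{i,N}^2}{1-\hat R_{i,N}^2},\qquad \tilde\kappa_i=\max_N\tilde\kappa(F_{i,N}),$$
where
$$\tilde\kappa(F)=\left[(1+\varepsilon)\left\{\frac{(F-m+1)_+}{\nu}+\varepsilon\right\}\right]^{1/2},\qquad
\varepsilon=\frac1{\sqrt\nu}\left[\sqrt2+\left\{\frac{(m-1)(\nu-1)}{2n}\right\}^{1/4}\right].$$
For $m=d-1$ there is only one set $N$, and $F_{i,N}=n\{W_{ii}(W^{-1})_{ii}-1\}$. The estimator is designed to satisfy the next lemma, which takes the place of a confidence bound.

**Lemma 4.** *Let $(\gamma,S)$ be jointly normal with standard margins and any correlation. Let $\xi\sim\chi^2_{m-1}$ and $Q\sim\chi^2_n/n$, with $(\gamma,S)$, $\xi$ and $Q$ independent. For $\lambda\ge0$, put $F=\{(\lambda+\gamma)^2+\xi\}/Q$ and $\beta=\lambda/\sqrt\nu$. Then*
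$$E\frac1{1+L\tilde\kappa(F)}\le\frac1{1+L\beta},\qquad E\frac{S_+}{1+L\tilde\kappa(F)}\le\frac{\phi(0)}{1+L\beta}.$$

*Proof.* Let $E^*$ denote either $E$ or expectation after reweighting by $S_+/\phi(0)$, which has mean one. In both cases $(\xi,Q)$ keeps its law. Also $E^*\gamma^2\le2$, as is seen by regressing $\gamma$ on $S$ and using $ES_+^3=2\phi(0)$.

Put $\Gamma=(F-m+1)_+$ and $\Xi=\{(m-1)Q-\xi\}_+$. Then $(\lambda+\gamma)^2=FQ-\xi\le\Gamma Q+\Xi$, so $\lambda\le\sqrt{\Gamma Q}+\sqrt\Xi+|\gamma|$. By the Cauchy–Schwarz inequality,
$$\frac{\lambda^2}{\Gamma+\varepsilon\nu}\le Q+\frac{(\sqrt\Xi+|\gamma|)^2}{\varepsilon\nu}.\tag{3}$$

The variable $(m-1)Q-\xi$ has mean zero and variance $2(m-1)(\nu-1)/n$. The mean of its positive part is at most half its standard deviation, so
$$E^*\Xi\le\{(m-1)(\nu-1)/(2n)\}^{1/2}.$$
Minkowski's inequality now gives $E^*(\sqrt\Xi+|\gamma|)^2\le\varepsilon^2\nu$. Hence the right side of (3) has $E^*$-mean at most $1+\varepsilon$.

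Let $x=\beta/\tilde\kappa(F)$. Since $\nu\tilde\kappa(F)^2=(1+\varepsilon)(\Gamma+\varepsilon\nu)$, we have shown that $E^*x^2\le1$, and so $E^*x\le1$. The lemma is trivial if $L\beta=0$. Otherwise
$$\frac1{1+L\tilde\kappa(F)}=\frac{x}{x+L\beta}$$
is concave and increasing in $x$, and Jensen's inequality bounds its $E^*$-mean by $1/(1+L\beta)$. ∎

We can now define the method.

**Definition 1. Penalized BH (PBH):** The level $\alpha$ BH method applied to the statistics (1), with
$$A_i=1+L\kappa_i\ \text{ in Settings 1 and 2},\qquad A_i=1+L\tilde\kappa_i\ \text{ in Setting 3}.$$

The default floor is $a=\alpha/(dh_d)$. It has no effect on the rejections when all $A_i\le h_d$, and PBH is then BH applied to $A_1P_1,\dots,A_dP_d$.

**Theorem 2.** *In each of Settings 1–3, for every $\mu$, every $\alpha\in(0,1)$ and every floor $a\in(0,\alpha]$, PBH satisfies*
$$\mathrm{FDR}\le|I_0|\alpha/d.$$

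*Proof.* Fix $i\in I_0$. By Theorem 1, it suffices to verify Condition 1 and to show that the expression in braces in (2) is at most one. By scale invariance we may take $\sigma_{ii}=\eta=1$. Let $s$ be the sign of $X_i$.

In Settings 1 and 2, let $N$ consist of all indices other than $i$. In Setting 3, let $N$ be a set of $m$ such indices that includes every $j\neq i$ with $(\Sigma^{-1})_{ij}\ne0$. In either case $R_i^2=c'\Sigma_{NN}^{-1}c$, where $c=\Sigma_{Ni}$. The conditional covariance $C=\Sigma_{NN}-cc'$ satisfies $c'C^{-1}c=\kappa_i^2$, by the Sherman–Morrison formula. So there is an invertible matrix $J$ with $JCJ'=I$ and $Jc=\kappa_ie_1$, where $e_1$ is the first basis vector. Thus
$$J(X_N-\mu_N)=\kappa_iX_ie_1+g,\tag{4}$$
with $g$ standard normal and independent of $X_i$.

**Case 1: Setting 1.** Take $\theta=|X_i|$ and $D_i=(s,X_{-i})$. Then $K_i$ is a function of $D_i$, so Condition 1 holds. By (4), the score $\partial_\theta\log f_\theta$ equals $\kappa_isg_1$, whose positive part has mean $\kappa_i\phi(0)$. The expression in (2) is $\{1+\kappa_i\phi(0)(\theta_1-\theta_0)\}/A_i$, which is at most one by Lemma 3(i).

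**Case 2: Setting 2.** Write $X_i=sr\sin\theta$ and $\sqrt V=r\cos\theta$, with $0<\theta<\pi/2$. Then $\theta,s,r$ are independent, $r^2\sim\chi^2_{\nu+1}$, and $|T_i|=\sqrt\nu\tan\theta$. Take $D_i=(s,r,X_{-i})$. For fixed $D_i$, increasing $P_i$ increases $V$, and with it every other $p$-value. So Condition 1 holds.

The score is $\kappa_isrg_1\cos\theta$. Its positive part has mean at most $\kappa_i\phi(0)\sqrt{\nu+1}\cos\theta$. Since $\ell(u)=\sqrt{\nu+1}\sin\theta(u)$, Lemma 3(i) bounds the expression in (2) by $(1+\kappa_iL)/A_i=1$.

**Case 3: Setting 3.** Let $y$ be the $i$th column of $Y$. Write
$$X_i=sr\sin\theta,\qquad y=(r\cos\theta)\,\omega,\qquad\|\omega\|=1,\quad 0<\theta<\pi/2.$$
As $(X_i,y)$ is standard normal in $\mathbb R^{\nu+1}$, the variables $\theta,s,r,\omega$ are independent. Again $|T_i|=\sqrt\nu\tan\theta$.

Take $D_i=(s,r,\omega,X_{-i},Y_{-i})$, where $Y_{-i}$ denotes the other columns. Rescaling $y$ changes no sample multiple correlation. Hence all the penalties, all $P_j$ with $j\neq i$, and therefore $K_i$, are functions of $D_i$. Condition 1 holds.

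We compute the score given $(\theta,s,r,\omega)$. In $X$ and in each row of $Y$, the coordinates outside $N\cup\{i\}$ are conditionally independent of coordinate $i$ given those in $N$. They contribute a factor to $f_\theta$ that is free of $\theta$. The coordinates in $N$ obey (4) and
$$Z:=Y_NJ'=\kappa_i\,ye_1'+G,$$
where the entries of $g$ and $G$ are independent standard normal variables. Put $\gamma=\omega'Ge_1$. Differentiating the Gaussian density gives
$$\partial_\theta\log f_\theta=\kappa_irS,\qquad S=sg_1\cos\theta-\gamma\sin\theta.\tag{5}$$

Next we find the joint law of $S$ and $F_{i,N}$. Rotate $\mathbb R^\nu$ so that $\omega$ is the first basis vector. The first row $z'$ of $Z$ then satisfies
$$\|z\|^2=(\lambda+\gamma)^2+\xi,\qquad \lambda=\kappa_i\|y\|=\kappa_ir\cos\theta,\qquad\xi\sim\chi^2_{m-1}.$$
The remaining rows form a $(\nu-1)\times m$ standard normal matrix $B$, independent of $(z,g)$. Since $Z$ and $Y_N$ have the same column space, $\hat R^2_{i,N}=z'(zz'+B'B)^{-1}z$. It follows that $F_{i,N}=n\,z'(B'B)^{-1}z$.

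For each fixed $z\ne0$, the ratio $\|z\|^2/\{z'(B'B)^{-1}z\}$ has the $\chi^2_{\nu-m}$ distribution (Muirhead, 1982, Theorem 3.2.12). Therefore
$$F_{i,N}=\{(\lambda+\gamma)^2+\xi\}/Q,\tag{6}$$
with $(\gamma,S),\xi,Q$ as in Lemma 4.

The law of $(s,r,\omega)$ does not depend on $\theta$, so we may bound (2) conditionally on these variables. Put $\beta(\theta)=\kappa_ir\cos\theta/\sqrt\nu$ and $\beta_0=\beta(\theta_0)$. We have $A_i\ge1+L\tilde\kappa(F_{i,N})$. By (5), (6) and Lemma 4, the conditional expression is at most
$$\frac1{1+L\beta_0}+\phi(0)\int_{\theta_0}^{\theta_1}\frac{\beta(\theta)}{1+L\beta(\theta)}\,\frac{\sqrt\nu}{\cos\theta}\,d\theta.$$
Here $\beta(\theta)\le\beta_0$, and $\sqrt\nu/\cos\theta$ integrates to $\ell(va)-\ell(v\alpha)$. By Lemma 3(i), the display is at most
$$\frac1{1+L\beta_0}+\frac{L\beta_0}{1+L\beta_0}=1.\qquad∎$$

The remaining results of this section describe the size of the penalty. Theorem 3 and the two propositions are proved in Appendix A.

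**Theorem 3.** *In Setting 3, suppose that $(\nu-m)/\log\{d\binom{d-1}{m}\}\to\infty$. Then, uniformly over the permitted $\Sigma$,*
$$\max_i\frac{|\tilde\kappa_i^2-\kappa_i^2|}{1+\kappa_i^2}\to0\quad\text{in probability}.$$
*Suppose also that $d\to\infty$ and that all $\kappa_i\le\kappa$ for a constant $\kappa$. Then, with probability tending to one uniformly in $\mu$, PBH with the default floor makes every rejection that BH makes at level*
$$\frac{\alpha}{1+(\kappa+o(1))\sqrt{(\log d)/\pi}}.$$

For unrestricted $\Sigma$, the assumption is only that $(\nu-d)/\log d\to\infty$. Under sparsity, $m\log d=o(\nu)$ suffices. If the $\kappa_i$ are bounded away from zero, the ratio of each estimated penalty to $1+L\kappa_i$ tends to one.

We next compare PBH with GSBH in Setting 1. For $\tau>0$, let $H_\tau(u)=2\bar\Phi\{\sqrt\tau\,t(u)\}$. In terms of the original $p$-values, GSBH with shift $\tau$ is the step-up test with critical values $H_\tau(ku_0)$, $k=1,\dots,d$, where $u_0$ solves
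$$\sum_{i:\tau_i\ge\tau}H_\tau(u_0)+\sum_{i:\tau_i<\tau}H_{\tau_i}\{H_{\tau/\tau_i}(du_0)/d\}=\alpha.\tag{7}$$

**Proposition 1.** *In Setting 1, suppose that $\tau^*=\max_i\tau_i<1$. For every shift $\tau\in(0,1]$, the $k$th critical value of GSBH is at most $\alpha k^{\sqrt{\tau^*}}/d$. Whenever GSBH makes at least $(\max_iA_i)^{1/(1-\sqrt{\tau^*})}$ rejections, PBH with the default floor makes all of them.*

If the $\tau_i$ lie in a fixed compact subset of $(0,1)$, this number of rejections is at most a power of $\log d$. At ranks proportional to $d$, the thresholds of PBH are larger by a factor at least of order $d^{1-\sqrt{\tau^*}}/\sqrt{\log d}$.

**Remark 2.** GSBH can have the larger thresholds at the first ranks, so neither method dominates the other. In Settings 1 and 2 they can be merged: at each rank, use the larger of the thresholds of GSBH at level $(1-w)\alpha$ and PBH at level $w\alpha$, for a fixed $w\in(0,1)$. This is BH applied to the minimum of two rescaled statistics, so each term of Lemma 1 is at most a sum of two terms. The GSBH proof and ours use only that $K_i$ is a nonincreasing function of the other $p$-values. The merged method therefore has FDR at most $\alpha$.

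Our argument also bounds the FDR of the unmodified BH method.

**Corollary 1.** *In Settings 1 and 2, with $L$ computed at $a=\alpha/d$, the level $\alpha$ BH method satisfies*
$$\mathrm{FDR}\le\frac\alpha d\sum_{i\in I_0}\min(h_d,\,1+L\kappa_i).$$

*Proof.* Cases 1 and 2 with $A_i=1$ give $M_i\le1+L\kappa_i$. Also, $\mathbb 1(P_i\le\alpha K_i/d)/K_i\le\mathbb 1(P_i\le\alpha)/\lceil dP_i/\alpha\rceil$, and the right side has mean $\alpha h_d/d$. ∎

The last estimate, used at level $\alpha/h_d$, shows that the penalties of PBH may be capped at $h_d$ in these two settings. With the default floor, the capped method makes every rejection of BY.

In Setting 1, the corollary cannot be improved in general by more than a factor of two. Lower bounds of this order are due to Lei (2026) and, under an eigenvalue restriction, Wei (2026). We adapt Lei's device of letting the signals steer the threshold, in order to track the dependence on $\kappa$ and $d$.

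**Proposition 2.** *In Setting 1, fix $\kappa>0$ and $0<c<\kappa^{-2}$. Let $\alpha\to0$, with $d=\lfloor\alpha^{-c}\rfloor$ and $a=\alpha/d$, so that $L$ is of exact order $\sqrt{\log d}$. There are $\mu$ and positive definite $\Sigma$, with $\kappa_i\le\kappa$ for $i\in I_0$, under which the level $\alpha$ BH method has*
$$\mathrm{FDR}\ge\{1/2-o(1)\}\,\alpha(1+L\kappa).$$

## 4 FDR-Controlled Selection in Linear Models

Consider a Gaussian linear model whose full-rank design has Gram matrix $\mathcal A$. The least squares estimator and the residual sum of squares fall under Setting 2, with $\Sigma=\mathcal A^{-1}$. Here $1+\kappa_i^2=\mathcal A_{ii}(\mathcal A^{-1})_{ii}$ is the variance inflation factor $\mathrm{VIF}_i$. Theorem 2 thus gives FDR-controlled variable selection with the penalties
$$A_i=1+L\sqrt{\mathrm{VIF}_i-1}.$$

By Lemma 3(ii), these penalties and the factors in Corollary 1 are at most $1+\kappa_i\sqrt{(\nu+1)/(2\pi)}$ for every $d$. The corresponding factor in Ghosh and Sarkar (2026, Theorem 3.1) is $(d/\alpha)H_{\tau_i}\{H_{\tau_i}^{-1}(\alpha)/d\}$, with $H_\tau$ defined from the $t_\nu$ tail. As $d\to\infty$ it tends to $\tau_i^{-\nu/2}H_{\tau_i}^{-1}(\alpha)/\alpha$, which grows exponentially in $\nu$ for fixed $\tau_i<1$.

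Setting 3 arises when $d$ correlated responses share one design and the same contrast is tested for each. Then $X$ is the vector of normalized estimated contrasts, and $W$ is the matrix of residual sums of squares and products. This covers one-sample and pooled two-sample $t$-tests, with or without covariates.

## 5 Numerical Evidence

Table 1 gives the factor by which each method reduces the BH critical value $k\alpha/d$ at rank $k=d/10$. We take $\alpha=0.05$, a common value $R^2$ of the $R_i^2$, the shift $\tau=1-R^2$ for GSBH, and the default floor for PBH. The last column uses $\nu=2d$ and $m=d-1$, and evaluates the penalty at the representative value $F=m-1+\nu\kappa_i^2$. The entries are rounded values of the formulas, not simulation results.

| $R^2$ | $d$ | BY | GSBH, Setting 1 | PBH, Setting 1 | PBH, Setting 3 |
|---|---|---|---|---|---|
| 0.3 | $10^2$ | 5.2 | 1.9 | 1.5 | 1.8 |
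| 0.3 | $10^4$ | 9.8 | 7.4 | 1.8 | 1.9 |
| 0.3 | $10^6$ | 14 | 29 | 2.0 | 2.1 |
| 0.7 | $10^2$ | 5.2 | 4.8 | 2.2 | 2.5 |
| 0.7 | $10^4$ | 9.8 | 120 | 2.9 | 3.0 |
| 0.7 | $10^6$ | 14 | 2900 | 3.4 | 3.4 |

*Table 1: Reduction of the BH critical value. Smaller is better.*

## 6 Concluding Remarks

Finite-sample FDR control that adapts to the dependence does not require a known correlation matrix. A sample multiple correlation can set the penalty for a $t$-statistic computed from the same data, because Lemma 4 accounts for the estimation error inside the expectation that defines the FDR.

The results have limits. We do not cover $d>\nu$ without sparsity, and for $m<d-1$ the estimator requires a search over subsets. We do not claim that PBH dominates conditional calibration when $\Sigma$ is known. For $z$-tests at a fixed level, Wei's dimension-free bound eventually beats Corollary 1, although at the target 0.05 with $\kappa_i=1$ this needs $d>10^{300}$. The factor of two between Corollary 1 and Proposition 2 is not resolved here.

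## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. *Biometrika* 93, 509–524.

Ghosh, D. and Sarkar, S. K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. arXiv:2511.19960.

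Ghosh, D. and Sarkar, S. K. (2026). Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Sarkar, S. K. (2008). On methods controlling the false discovery rate. *Sankhyā A* 70, 135–168.

Sarkar, S. K. and Zhang, S. (2025). Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. *J. Statist. Plann. Inference* 236.

Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73, 751–754.

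Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

## Appendix A

### A.1 Proof of Lemma 3

Consider $|T_i|$ in Setting 1 and $\operatorname{arsinh}(|T_i|/\sqrt\nu)$ in the other two settings. Under the null, this variable has density proportional to $e^{-\psi(x)}$ on $(0,\infty)$, where $\psi(x)=x^2/2$ or $\psi(x)=\nu\log\cosh x$. In both cases $\psi$ is convex and $\psi(0)=0$. The reciprocal of the hazard rate is
$$\int_0^\infty e^{\psi(x)-\psi(x+w)}\,dw.$$
By convexity, the hazard rate is therefore nondecreasing and at least $\psi'(x)$.

It follows that the upper $u$-quantile $x(u)$ is a concave increasing function of $\log(1/u)$. So is $\ell(u)$, which equals $x(u)$, $\sqrt{\nu+1}\tanh x(u)$ or $\sqrt\nu\,x(u)$. This proves (i).

For (ii), put $\delta=x(a)-x(\alpha)$. Integrating the hazard rate gives
$$\Lambda\ge\psi(x(a))-\psi(x(\alpha))\ge\psi(\delta).$$
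In Setting 1 this says $\delta\le\sqrt{2\Lambda}$. Otherwise $\cosh\delta\le e^{\Lambda/\nu}$, so $\tanh\delta\le\min(1,\sqrt{2\Lambda/\nu})$. The bound for Setting 2 follows because $\tanh$ is subadditive on $[0,\infty)$. The bound for Setting 3 follows from $\delta=\log\cosh\delta+\log(1+\tanh\delta)$. ∎

### A.2 Proof of Theorem 3

Normalize all variances to one. For a pair $(i,N)$, let $\kappa_{i,N}$ be the value of $\kappa_i$ for the subvector indexed by $N\cup\{i\}$. Then $\max_N\kappa_{i,N}=\kappa_i$. The derivation of (6) uses only the corresponding columns of $Y$. It therefore applies to every pair, with $\lambda=\kappa_{i,N}\|y\|$ and $\|y\|^2\sim\chi^2_\nu$. Thus
$$\frac{F_{i,N}-m+1}{\nu}=\frac{(\lambda+\gamma)^2+(\xi-m+1)+(m-1)(1-Q)}{\nu Q}.$$

Fix $0<\delta<1/2$. By Chernoff's bounds, the four quantities
$$|Q-1|,\qquad \big|\|y\|^2/\nu-1\big|,\qquad|\xi-m+1|/\nu,\qquad|\gamma|/\sqrt\nu$$
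are all at most $\delta$, except with probability at most $8e^{-c_1n\delta^2}$. When they are, $(F_{i,N}-m+1)/\nu$ is within $c_2\delta(1+\kappa_{i,N}^2)$ of $\kappa_{i,N}^2$. Here $c_1,c_2>0$ are absolute constants. A union bound over the $d\binom{d-1}m$ pairs, together with $\varepsilon\le\sqrt{2/\nu}+(2n)^{-1/4}\to0$, proves the first assertion.

The assumption also gives $\log d=o(\nu)$. For $d\to\infty$, Lemma 3(ii) then yields $L\le(1+o(1))\sqrt{(\log d)/\pi}$. Hence, on an event determined by $W$ whose probability tends to one,
$$\max_iA_i\le1+(\kappa+o(1))\sqrt{(\log d)/\pi}\le h_d.$$
On this event the floor has no effect, and the second assertion follows from the monotonicity of BH. ∎

### A.3 Proof of Proposition 1

Let $\zeta=\phi/\bar\Phi$ be the normal hazard rate, which is increasing. Then
$$\frac{d\log H_\tau(u)}{d\log u}=\sqrt\tau\,\frac{\zeta(\sqrt\tau\,t(u))}{\zeta(t(u))}.$$
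This is at most $\sqrt\tau$ for $\tau\le1$, and at least one for $\tau\ge1$.

Put $(\tau_i',b_i)=(\tau,u_0)$ if $\tau_i\ge\tau$, and $(\tau_i',b_i)=(\tau_i,H_{\tau/\tau_i}(du_0)/d)$ otherwise. In the second case, $H_\tau=H_{\tau_i}\circ H_{\tau/\tau_i}$ and $H_{\tau/\tau_i}(ku_0)\le kb_i$. So for every $i$,
$$H_\tau(ku_0)\le H_{\tau_i'}(kb_i)\le k^{\sqrt{\tau^*}}H_{\tau_i'}(b_i).$$
Averaging over $i$ and using (7) proves the first assertion.

Suppose that GSBH makes $R$ rejections, with $R^{1-\sqrt{\tau^*}}\ge\max_iA_i$. Since $a\le\alpha/d$, each of them satisfies $\tilde P_i\le A_i\alpha R^{\sqrt{\tau^*}}/d\le\alpha R/d$. PBH therefore rejects them all. ∎

### A.4 Proof of Proposition 2

Put $\sigma=(1+\kappa^2)^{-1/2}$, $\rho=\kappa\sigma$ and $t_k=t(k\alpha/d)$. Then $t_d^2\sim2\log(1/\alpha)$ and $t_1/t_d\to\sqrt{1+c}<1/\rho$. Hence $L=\phi(0)(t_1-t_d)$ has the stated order, and $\rho t_1\le t_d$ for small $\alpha$. We shall use the bound
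$$\bar\Phi(x+w)\le e^{-xw}\bar\Phi(x),\qquad x,w\ge0.\tag{8}$$
Let $d_1=\lceil d/t_d\rceil=o(d)$. By (8), $t_{d_1}-t_d\le(\log t_d)/t_d\to0$.

With independent standard normal $Z_0,\dots,Z_d$, consider first the singular model
$$X_j=(1+\rho)t_j-Z_0\quad(j\le d_1),\qquad X_i=\rho Z_0+\sigma Z_i\quad(i>d_1).$$
Fix a null index $i>d_1$, and condition on $Z_0=\rho x$ with $x\in[t_{d_1},t_1]$. All the signals $X_j=t_j+\rho(t_j-x)$ are then positive. Put $\delta=t_d^{-1/2}$. We claim that
$$x-\delta\le t_{K_i}\le x\tag{9}$$
with conditional probability $1-o(1)$, uniformly in $x$.

Let $k\le d_1$ be the largest index with $t_k\ge x$. The first $k$ signals are at least $t_k$, so $K_i\ge k+1$. This gives the upper bound in (9).

For the lower bound, consider any $k$ with $t_k<x-\delta$. Since $x\le t_1$, (8) gives $k\ge e^{\sqrt{t_d}}\ge4$ for small $\alpha$. A signal with $X_j\ge t_k$ has $t_j\ge t_k+\rho\delta/(1+\rho)$, so (8) also gives $j\le k/4$ for small $\alpha$. Thus $K_i=k$ requires at least $k/2$ of the other null $p$-values to be at most $k\alpha/d$.

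Given $Z_0$, these $p$-values are independent, with densities at most
$$\sigma^{-1}e^{Z_0^2/2}\le M:=\sigma^{-1}e^{t_d^2/2}.$$
They can therefore be coupled with independent uniform variables so that $P_l\ge U_l/M$. If the requirement is met for some $k$, then some order statistic satisfies $U_{(l)}\le2M\alpha l/d$. For at most $d$ independent uniforms, this has probability at most $2M\alpha$ (Simes, 1986). Finally, $\alpha\le2\phi(t_d)/t_d$ gives $M\alpha\to0$, which proves the claim.

Given $Z_0$, the count $K_i$ is independent of $Z_i$. If $t_{K_i}=x-w$ with $0\le w\le\delta$, the conditional mean of the $i$th term in Lemma 1 is at least
$$\frac\alpha d\cdot\frac{\bar\Phi(\sigma x-w/\sigma)}{2\bar\Phi(x-w)}=\frac\alpha d\cdot\frac{1+o(1)}{2\sigma}\exp\left(\frac{\rho^2x^2-\kappa^2w^2}2\right),$$
uniformly in $x$ and $w$, by Mills' ratio. Integrate against $\rho\phi(\rho x)\,dx$ over $[t_{d_1},t_1]$ and sum over the $d-d_1$ nulls. This gives
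$$\mathrm{FDR}\ge\{1/2-o(1)\}\,\alpha\kappa\phi(0)(t_1-t_{d_1})=\{1/2-o(1)\}\,\alpha(1+L\kappa).$$

To make $\Sigma$ positive definite, replace $Z_0$ in the $j$th signal by $\sqrt{1-b^2}\,Z_0+bZ_j$, with $0<b<1$. In the singular model, almost surely no $p$-value equals a critical value. So, for each $\alpha$, the FDR converges to that of the singular model as $b\to0$, and a small enough $b$ preserves the bound. Each null coordinate has conditional variance at least $\sigma^2$ given the others, so $\kappa_i\le\kappa$. ∎
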